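\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\ci}[3]{#1\indep #2\mid #3}
\newcommand{\C}[1]{\mathcal{C}_k(#1)}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\cl}{cl}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Characterization of Causal Graphs with Feedback, Confounding\\ and Selection from Small Conditioning Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With limited data, causal discovery can rely only on independence tests that condition on a few variables. Two causal graphs are $k$-Markov equivalent if no conditioning set of size at most $k$ tells them apart. Kocaoglu characterized this relation for directed acyclic graphs (DAGs) through their $k$-closures. We characterize it for arbitrary directed mixed graphs, allowing feedback, latent confounders and selection bias at the same time. Our invariant is the vertex connectivity of a pair of nodes, truncated at $k+1$, in the ancestral moral graph generated by the pair and some further \emph{probe} nodes. If no feedback component is confounded with a node outside it, two probes suffice for every $k$, and one does not. Equivalence of such graphs on $n$ nodes can then be decided in time $\mathcal{O}(n^7)$, regardless of $k$. With $r$ confounded feedback components, $\min\{r,\lfloor k/2\rfloor\}+2$ probes suffice, which is optimal up to the additive $2$. This gives an $n^{k/2+\mathcal{O}(1)}$ time test for all graphs, and the exponent cannot be made $o(k)$ under the Exponential Time Hypothesis. Finally, for DAGs we strengthen Kocaoglu's theorem from equivalence to inclusion.
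\end{abstract}

\section{Introduction}
Predicting the effect of an action requires knowledge of the causal graph, which often has to be inferred from observations. Constraint-based methods do this by matching conditional independence (CI) relations with d-separations~\cite{sgs}. They can identify the graph only up to Markov equivalence, which Verma and Pearl characterized for DAGs by the skeleton and the unshielded colliders~\cite{vp}. In small samples, tests with large conditioning sets are unreliable. If only sets of size at most $k$ are used, the limit of what can be identified is a coarser relation called $k$-Markov equivalence.

For DAGs this relation is well understood. The case $k=0$ is studied in~\cite{textor}, and Wien\"obst and Li\'skiewicz compute the union of all DAGs in a class for any $k$~\cite{wl}. The work closest to ours is that of Kocaoglu~\cite{koc}. He joins the pairs that no small set separates, and proves that two DAGs are $k$-Markov equivalent exactly when the resulting $k$-closures are Markov equivalent. Lee, Ribeiro and Kocaoglu extend this approach to other collections of conditioning sets~\cite{lee}. Spirtes treats bounded conditioning sets with latent and selection variables in his analysis of Anytime FCI~\cite{anytime}. All of these works assume acyclicity, which is named as a limitation in~\cite{koc}. Bounded conditioning sets have also been studied for local independence graphs, which use a different, asymmetric separation criterion~\cite{mog}.

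Feedback is common in biology and economics, and d-separation remains valid for linear feedback models~\cite{sp95}. Markov equivalence of cyclic graphs without latent variables was characterized by Richardson~\cite{r97} and, more simply, by Claassen and Mooij~\cite{cm}. Recent characterizations cover $\sigma$-separation with latent and selection variables~\cite{ym} and separable mixed graphs~\cite{ms}. These results place no bound on the conditioning sets.

In this paper we characterize $k$-Markov equivalence with no assumption of acyclicity, causal sufficiency or unbiased sampling (Theorem~\ref{thm:main}). Feedback is the main obstacle, since the skeleton and unshielded colliders of the closure no longer determine the class. We record the \emph{sizes} of minimum separators instead. It is well known that these sizes can be computed as minimum cuts in moral graphs~\cite{acid,tpp}. Our contribution is that a small table of them is a complete invariant. For all acyclic graphs, and for all cyclic graphs without latent confounders, each entry of the table involves at most four nodes. This resembles the criterion of Hu and Evans for ordinary Markov equivalence of ancestral graphs, which uses sets of at most three nodes~\cite{hu}. For general graphs we determine the required number of nodes up to an additive constant.

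\section{Background}
We fix a finite nonempty set $V$ of observed variables.

\begin{definition}[Causal graph]
A causal graph $G$ has node set $V\cup Z$, where $Z$ is a possibly empty set of selection variables disjoint from $V$. Distinct nodes $u,v$ may be joined by any subset of the edges $u\to v$, $u\leftarrow v$, $u\leftrightarrow v$. Directed cycles are allowed.
\end{definition}

Bidirected edges represent latent confounders. Graphs that we compare share $V$ but may have different selection variables. Every node counts as its own ancestor, and a \emph{component} is a maximal set of nodes that are ancestors of each other. For $T\subseteq V$, let $\an_G(T)$ be the set of nodes in $V$ that are ancestors of $T\cup Z$. A set $W\subseteq V$ is \emph{ancestral} if $\an_G(W)=W$. We drop the subscript when the graph is clear.

\begin{definition}[d-separation]
An occurrence of a node in the interior of a walk is a collider if both neighboring edges have an arrowhead at it. A walk is open given $S\subseteq V$ if its colliders are in $S\cup Z$ and all its other occurrences are outside $S\cup Z$. For disjoint $A,B,S\subseteq V$, we write $\ci{A}{B}{S}$ if no walk from $A$ to $B$ is open given $S$.
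\end{definition}

This is the standard walk form of d-separation given $S\cup Z$; see~\cite{fm}. If $\ci{A}{B}{S}$, we call the triple $(A,B,S)$ a \emph{separation}. Its \emph{sides} are $A$ and $B$, which may be empty. Its \emph{degree} is $|S|$ and its \emph{support} is $A\cup B\cup S$.

\begin{definition}[$k$-Markov equivalence]
We write $G_1\sim_k G_2$ if $G_1$ and $G_2$ have the same separations of degree at most $k$.
\end{definition}

Since $\ci{A}{B}{S}$ means that $\ci{a}{b}{S}$ for all $a\in A$ and $b\in B$, this agrees with the definition in~\cite{koc}.

\begin{definition}[Moral graph]
A collider walk is a walk with at least one edge whose interior occurrences are all colliders. For ancestral $W$, the moral graph $M_G(W)$ is the undirected graph on $W$ in which two distinct nodes are adjacent if a collider walk inside $W\cup Z$ joins them.
\end{definition}

The next lemma is the classical moralization criterion~\cite{ldll,sp95,r03}. Section~\ref{app:moral} gives a proof in our setting.

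\begin{lemma}\label{lem:moral}
$\ci{A}{B}{S}$ if and only if $S$ meets every path from $A$ to $B$ in $M(\an(A\cup B\cup S))$.
\end{lemma}

A pair of nodes is \emph{$k$-covered} if no set of size at most $k$ d-separates it. The \emph{$k$-closure} $\C{D}$ of a DAG $D$ has one edge for each $k$-covered pair. The edge has an arrowhead at each endpoint that is not an ancestor of the other endpoint.

\begin{theorem}[Kocaoglu~\cite{koc}]\label{thm:koc}
For a DAG $D$, the graph $\C{D}$ is a maximal ancestral graph (MAG) with the same ancestor relation as $D$ and the same separations of degree at most $k$. Two DAGs are $k$-Markov equivalent if and only if their $k$-closures are Markov equivalent, and this holds if and only if the closures have the same skeleton and unshielded colliders.
\end{theorem}

\section{Markov Equivalence of General Causal Graphs with Small Conditioning Sets}
We begin by showing that the criterion of Theorem~\ref{thm:koc} fails under feedback, even without latent or selection variables.

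\begin{example}\label{ex:three}
Let $k\ge4$. Take nodes $a_0,\dots,a_k,b$ and three pairs $F_j=\{x_j,y_j\}$, $j=1,2,3$. Include the edges $a_i\to a_{i'}$ for $i<i'$ and
\[
a_i\to x_j\rightleftarrows y_j\leftarrow b\qquad\text{for all }i,j.
\]
Obtain $G_1$ by adding $x_1\to x_3$, and $G_2$ by adding $x_2\to x_3$ instead. In any moral graph $M(W)$ of either graph, the neighbors of $b$ are exactly the nodes of $F_1\cup F_2\cup F_3$ in $W$, and each of these is adjacent to every $a_i$. So every pair other than the pairs $a_i,b$ is adjacent or has $k+1$ common neighbors in each moral graph containing it, and is therefore $k$-covered. The pairs $a_i,b$ are separated by the empty set. If we form closures by the rule for DAGs, they have the same skeleton, and every unshielded triple is a collider in both. Nevertheless, $\ci{a_0}{b}{F_1\cup F_3}$ holds in $G_1$ and fails in $G_2$.
\end{example}

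\subsection{Connectivity Profiles}
The two graphs in Example~\ref{ex:three} differ in how many nodes are needed to separate $a_0$ from $b$ once $x_1$ and $x_3$ take part. We turn this count into an invariant.

\begin{definition}
For distinct $a,b\in V$ and a set $T\subseteq V$ of \emph{probes}, let $\kappa_G(a,b;T)$ be the least number of nodes, other than $a$ and $b$, whose removal disconnects $a$ from $b$ in $M_G(\an_G(\{a,b\}\cup T))$. It is $\infty$ if $a,b$ are adjacent in that graph. The \emph{$k$-connectivity profile} of $G$ is the function
\[
\kappa^k_G(a,b;T)=\min\{\kappa_G(a,b;T),\,k+1\}.
\]
\end{definition}

The probes are not necessarily conditioned on. They only determine which moral graph is used. Equivalent graphs may have different ancestral sets and different moral graphs, but they have the same profile:

\begin{lemma}\label{lem:inv}
$\kappa_G(a,b;T)$ is the least degree of a separation of $G$ that has $a,b$ on opposite sides and $T$ in its support. When finite, it is attained with support $\an_G(\{a,b\}\cup T)$. In particular, $G_1\sim_k G_2$ implies $\kappa^k_{G_1}=\kappa^k_{G_2}$.
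\end{lemma}

The proof is in Section~\ref{app:inv}. The number of probes needed for the converse depends on how feedback interacts with confounding.

\begin{definition}
A \emph{feedback component} is a component with at least two nodes that contains no ancestor of $Z$. It is \emph{confounded} if some bidirected edge has exactly one endpoint in it.
\end{definition}

Call a separation \emph{saturated} if no node of $V$ outside its support can be added to either side without destroying it. Our key lemma says that the profile detects every node that a saturated separation leaves out.

\begin{lemma}\label{lem:witness}
Let $W$ be the support of a saturated separation of $G$ of degree at most $k$. Let $c\in W$ and $v\in V\setminus W$. There are distinct $a,b\in V$ and confounded feedback components $C_1,\dots,C_m$, with $0\le m\le k/2$, such that
\[
\kappa^k_G(a,b;T)<\kappa^k_G(a,b;T\cup\{v\})
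\]
for every $T=\{c,r_1,\dots,r_m\}$ with $r_i\in C_i$.
\end{lemma}
\begin{proof}[Proof Sketch]
By saturation, some component $K\subseteq\an(\{v\})\setminus W$ is joined to both sides by collider walks. Probing $v$ then creates a new path through $K$, which raises the connectivity. We choose the walks as short as possible, allowing the separation to change. After this choice, only confounded feedback components need probes of their own, and each of them accounts for at least two conditioned nodes. The full proof is in Section~\ref{app:witness}.
\end{proof}

\subsection{$k$-Markov Equivalence}
For $R\subseteq V$, call a probe set \emph{$R$-admissible} if it is the union of at most two arbitrary nodes of $V$ and at most $\lfloor k/2\rfloor$ nodes of $R$. We can now state our main result.

\begin{theorem}\label{thm:main}
Let $G_1,G_2$ be causal graphs and $k\ge0$. Let $R\subseteq V$ meet every confounded feedback component of $G_1$ and of $G_2$. Then $G_1\sim_k G_2$ if and only if
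\[
\kappa^k_{G_1}(a,b;T)=\kappa^k_{G_2}(a,b;T)
\]
for all distinct $a,b\in V$ and all $R$-admissible $T$.
\end{theorem}
\begin{proof}[Proof Sketch]
Suppose these entries agree. Adding an ancestor of $c$ to a probe set containing $c$ changes nothing. Hence, by Lemma~\ref{lem:witness}, every saturated separation of degree at most $k$ of one graph has a support that is ancestral in both. We may therefore take a minimal disagreement whose support is ancestral in both graphs. A gluing argument shows that this support is generated by an admissible probe set, where the profiles must then differ. The full proof is in Section~\ref{app:main}.
\end{proof}

Thus $\min\{|R|,\lfloor k/2\rfloor\}+2$ probes always suffice. In the most common cases we can take $R=\emptyset$.

\begin{corollary}\label{cor:four}
Suppose neither $G_1$ nor $G_2$ has a confounded feedback component. This holds, in particular, if each of them is acyclic or has no bidirected edges. Then $G_1\sim_k G_2$ if and only if their $k$-connectivity profiles agree for all $|T|\le2$.

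If the graphs are not Markov equivalent, the least size of a conditioning set on which they disagree is the minimum of $\min\{\kappa_{G_1}(a,b;T),\kappa_{G_2}(a,b;T)\}$ over all $a,b$ and $|T|\le2$ for which the two values differ.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $R=\emptyset$. Two different values remain different after truncation at $k+1$ exactly when the smaller one is at most $k$.
\end{proof}

For instance, compare $a\to x\rightleftarrows y\leftarrow b$ with the DAG in which $x\to y$ and both $a$ and $b$ point to both $x$ and $y$. The only entries that differ are $\kappa(a,b;T)$ with $T$ meeting $\{x,y\}$. They equal $2$ in the first graph and $\infty$ in the second. So the graphs are $1$-Markov equivalent but not $2$-Markov equivalent.

Nonlinear feedback models use $\sigma$-separation in place of d-separation. Every directed mixed graph has an acyclification, computable in polynomial time: an acyclic graph on the same nodes whose d-separations are the $\sigma$-separations of the original~\cite{fm,bongers}. Applying Corollary~\ref{cor:four} to the acyclifications therefore characterizes $k$-Markov equivalence under $\sigma$-separation for all causal graphs.

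The next theorem, proved in Section~\ref{app:sharp}, shows that our bounds on the number of probes are sharp or nearly so.

\begin{theorem}\label{thm:sharp}
The following hold for graphs without selection variables.
\begin{enumerate}
\item For each $k\ge4$, there are graphs $G_1\not\sim_k G_2$ without bidirected edges whose $k$-connectivity profiles agree for all $|T|\le1$.
\item For each $h\ge1$ and $k\ge2h$, there are graphs $G_1\not\sim_k G_2$ with the same $h$ feedback components whose $k$-connectivity profiles agree for all $|T|<h$.
\item Under the Exponential Time Hypothesis, $k$-Markov equivalence of $n$-node graphs cannot be decided in time $f(k)\,n^{o(k)}$ for any computable $f$.
\end{enumerate}
\end{theorem}

\subsection{$k$-Markov Inclusion for DAGs}
Working with supports also gives a stronger form of Kocaoglu's theorem in its original setting. We use two results of Sadeghi and Lauritzen~\cite{sl}. First, the separations of a MAG form a compositional graphoid. Second, let $K$ be a MAG with directed and bidirected edges. A compositional graphoid that contains $\ci{a}{b}{\an_K(\{a,b\})\setminus\{a,b\}}$ for every non-adjacent pair of $K$ contains all separations of $K$.

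\begin{theorem}\label{thm:incl}
Let $D_1,D_2$ be DAGs on $V$. Every separation of $D_1$ of degree at most $k$ holds in $D_2$ if and only if every separation of $\C{D_1}$, of any degree, holds in $\C{D_2}$.
\end{theorem}
\begin{proof}
The ``if'' direction follows from the first sentence of Theorem~\ref{thm:koc}. For the converse, let $a,b$ be non-adjacent in $\C{D_1}$, and let $W$ be their set of ancestors, which is the same in $D_1$ and $\C{D_1}$. By Lemma~\ref{lem:inv}, $D_1$ has a separation of degree at most $k$ with support $W$ and with $a,b$ on opposite sides. It holds in $D_2$ and hence in $\C{D_2}$. Weak union (Lemma~\ref{lem:tools}(d)) gives $\ci{a}{b}{W\setminus\{a,b\}}$ in $\C{D_2}$. The two quoted results complete the proof.
\end{proof}

Applied in both directions, Theorem~\ref{thm:incl} gives back the statement that $D_1\sim_k D_2$ exactly when their closures are Markov equivalent.

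\section{Testing and Learning the Equivalence Class}
Theorem~\ref{thm:main} gives a direct equivalence test. Form $R$ by choosing one node from each confounded feedback component of either graph. Then compute and compare the admissible entries of the two profiles.

\medskip\noindent\textbf{Computational Complexity.}
Let each graph have at most $n$ nodes and let $r=|R|$. A district is a maximal set of nodes connected by bidirected edges. Two nodes are adjacent in $M(W)$ exactly when both lie in the union of a district of the subgraph on $W\cup Z$ with its parents. So $M(W)$ can be built in time $\mathcal{O}(n^3)$. One maximum flow computation gives a vertex connectivity in time $\mathcal{O}(n^3)$. The test therefore runs in time
\[
\mathcal{O}\Bigl(n^7\sum_{j\le k/2}\binom{r}{j}\Bigr).
\]
This is $\mathcal{O}(n^7)$ for every $k$ in the setting of Corollary~\ref{cor:four}. In general it is bounded both by $\mathcal{O}(2^r n^7)$ and by $n^{k/2+\mathcal{O}(1)}$. Enumerating conditioning sets, as in the test proposed in~\cite{koc}, takes time $n^{k+\mathcal{O}(1)}$. For DAGs alone, a bound independent of $k$ also follows by combining Theorem~\ref{thm:koc} with~\cite{acid,tpp}.

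\medskip\noindent\textbf{Learning.}
Suppose the CI relations of degree at most $k$ in the observed distribution are exactly the d-separations of that degree in $G$. By Lemma~\ref{lem:inv}, the outcomes of the $\mathcal{O}(n^{k+2})$ pairwise tests determine $\kappa^k_G$. Among graphs without confounded feedback components, its $\mathcal{O}(n^4)$ entries with $|T|\le2$ retain all the information in these tests. The entries also have a causal reading. If $\kappa^k_G(a,b;T\cup\{v\})>\kappa^k_G(a,b;T)$, then $v$ is not an ancestor of $\{a,b\}\cup T\cup Z$, since otherwise both entries would come from the same moral graph. This is a quantitative version of the known rule that a node which destroys an independence is not an ancestor of the variables involved; see~\cite{ch}.

\section{Discussion}
Our invariant is a table of integers, and we do not give an algorithm that turns it into a member of the class or into a maximally oriented graph. The learning statement assumes correct test outcomes, and we have not studied finite-sample behavior. For graphs with confounded feedback components, a gap of two probes remains between Theorems~\ref{thm:main} and~\ref{thm:sharp}.

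\section{Conclusion}
Truncated connectivities in ancestral moral graphs characterize $k$-Markov equivalence under feedback, confounding and selection. Entries with at most four nodes suffice unless a feedback component is confounded with the rest of the graph. In the worst case, the number of nodes needed is $k/2+\mathcal{O}(1)$.

\newpage
\appendix
\noindent{\Large\textbf{Appendix}}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:moral}}\label{app:moral}
Let $W=\an(A\cup B\cup S)$. Each node of an open walk from $A$ to $B$ is an ancestor of an endpoint or of a collider, so the walk lies inside $W\cup Z$. Its non-colliders, including the endpoints, lie in $W\setminus S$. Consecutive non-colliders are joined by collider walks. Hence $M(W)$ has a path from $A$ to $B$ that avoids $S$.

Conversely, take such a path and replace its edges by collider walks. We get a walk from $A$ to $B$ inside $W\cup Z$ with no non-collider in $S\cup Z$. Among all walks with these properties, choose one with the fewest collider occurrences outside $S\cup Z$. Suppose it has such an occurrence $t$. Take a shortest directed path $t\to\dots\to e$ with $e\in A\cup B\cup S\cup Z$, possibly of length zero. If $e\in S\cup Z$, replace $t$ by $t\to\dots\to e\leftarrow\dots\leftarrow t$. If $e\in A$, replace the part of the walk up to $t$ by $e\leftarrow\dots\leftarrow t$. The case $e\in B$ is symmetric. Each replacement keeps the stated properties and lowers the count, a contradiction. So the chosen walk is open.\hfill\qed

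\subsection{Proof of Lemma~\ref{lem:inv}}\label{app:inv}
We first collect the operations on separations that are used in all remaining proofs. Parts (a)--(e) are standard for DAGs; see~\cite{pearl,ldll}. For a triple $\pi=(A,B,S)$ of disjoint sets, write $\pi|_X=(A\cap X,B\cap X,S\cap X)$. To \emph{extend} a triple is to enlarge its sides while keeping $S$ fixed. Deleting nodes from the sides of a separation always leaves a separation.

\begin{lemma}\label{lem:tools}
Let $\pi=(A,B,S)$ be a triple of disjoint subsets of $V$ with support $W$.
\begin{enumerate}
\item[(a)] If $W$ is ancestral, $\pi$ is a separation if and only if no edge of $M(W)$ joins $A$ to $B$.
\item[(b)] (Extension) If $\pi$ is a separation, it extends to a separation with support $\an(W)$.
\item[(c)] (Restriction) If $\pi$ is a separation and $X$ is ancestral, then $\pi|_X$ is a separation.
\item[(d)] (Weak union) If $\pi$ is a separation, it remains one when nodes are moved from its sides to $S$.
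\item[(e)] (Weak transitivity) Let $t\in V\setminus W$. If $\pi$ and $(A,B,S\cup\{t\})$ are separations, then $(A\cup\{t\},B,S)$ or $(A,B\cup\{t\},S)$ is a separation.
\item[(f)] (Gluing) Suppose $W$ and $W\setminus C$ are ancestral, where $C\subseteq W$ is an unconfounded feedback component. If $\pi|_{W\setminus C}$ and $\pi|_{\an(C)}$ are separations, so is $\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (d) are immediate from Lemma~\ref{lem:moral}.

(b) Delete $S$ from $M(\an(W))$. Put the nodes that can be reached from $A$ on the first side and the remaining nodes on the second. By Lemma~\ref{lem:moral} this extends $\pi$, and by (a) it is a separation.

(c) By (b) we may assume that $W$ is ancestral. Then $W\cap X$ is ancestral and $M(W\cap X)$ is a subgraph of $M(W)$. Apply (a).

(e) Otherwise there are walks from $A$ to $t$ and from $B$ to $t$ that are open given $S$. Stop each at its first visit to $t$ and join them. The result visits $t$ once. It is open given $S\cup\{t\}$ if $t$ is a collider on it, and open given $S$ otherwise. Both cases contradict the hypothesis.

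(f) Every edge between $C$ and $(W\setminus C)\cup Z$ is directed into $C$. Consider a collider walk inside $W\cup Z$. If an interior node is outside $C$, then so are both of its neighbors on the walk. Repeating this shows that the whole walk avoids $C$. So if the walk meets $C$, its interior lies in $C$ and each endpoint is in $C$ or is a parent of $C$. Thus every edge of $M(W)$ belongs to $M(W\setminus C)$ or to $M(\an(C))$. Apply (a).
\end{proof}

To prove Lemma~\ref{lem:inv}, let $X=\an(\{a,b\}\cup T)$. Suppose removing $S$ disconnects $a$ from $b$ in $M(X)$. Put the nodes still reachable from $a$ on one side and the rest of $X\setminus S$ on the other. By (a), this is a separation with support $X$ and degree $|S|$. Conversely, take a separation with $a,b$ on opposite sides and $T$ in its support. Extend it by (b) and restrict it to $X$ by (c). The degree does not increase, and by (a) the resulting conditioning set disconnects $a$ from $b$ in $M(X)$.\hfill\qed

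\subsection{Proof of Lemma~\ref{lem:witness}}\label{app:witness}
Throughout, (a)--(f) refer to Lemma~\ref{lem:tools}. Let $(A,B,S)$ be the saturated separation. By (b), its support $W$ is ancestral. Among the components contained in $\an(\{v\})\setminus W$, choose one, $K$, that is minimal in the ancestor order. Then $W\cup K$ is ancestral.

A \emph{bridge} consists of the following:
\begin{itemize}
\item a separation $\pi'=(A',B',S')$ of degree at most $k$ whose support $W'$ is ancestral, with $c\in W'\subseteq W$;
\item collider walks $p$ from some $a\in A'$ to $K$ and $q$ from some $b\in B'$ to $K$, each of which lies inside $W'\cup Z$ except for its last node.
\end{itemize}
A bridge exists. Indeed, $(A\cup K,B,S)$ is not a separation, by saturation. By (a), some collider walk inside $W\cup K\cup Z$ leads from $B$ to $A\cup K$. It must meet $K$, because $(A,B,S)$ is a separation. Stopping it at its first visit to $K$ gives $q$. The walk $p$ is obtained symmetrically.

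Call a bridge \emph{shortest} if it minimizes the total length of $p$ and $q$.

\medskip\noindent\textbf{Claim 1:} \emph{In a shortest bridge, all interior nodes of $p$ and $q$ are in $S'\cup Z$.}

\noindent\emph{Proof of Claim 1:} Let $t$ be an interior node of $p$. If $t\in B'$, the part of $p$ up to $t$ gives an edge of $M(W')$ between $A'$ and $B'$, contradicting (a). If $t\in A'$, starting $p$ at $t$ gives a shorter bridge. The same argument applies to $q$.\hfill\qed

\medskip
Fix a shortest bridge. By (c), we may assume that $W'$ is the smallest ancestral set containing $a,b,c$ and the observed interior nodes of $p$ and $q$. Let $C_1,\dots,C_m$ be the components contained in $W'\setminus\an(\{a,b,c\})$ that have no descendant in $W'$ outside themselves. Then each $W'\setminus C_i$ is ancestral, and
\begin{equation}\label{eq:gen}
W'=\an(\{a,b,c,r_1,\dots,r_m\})\qquad\text{for any choice of }r_i\in C_i.
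\end{equation}
By the minimality of $W'$, each $C_i$ contains an interior node of $p$ or $q$.

\medskip\noindent\textbf{Claim 2:} \emph{Each $C_i$ is a confounded feedback component, and $|S'\cap C_i|\ge2$.}

\noindent\emph{Proof of Claim 2:} Let $t\in C_i$ be an interior node of, say, $p$. By Claim 1, $t\in S'$. Suppose $S'\cap C_i=\{t\}$. Then $(A'\setminus C_i,B'\setminus C_i,S'\setminus\{t\})$ is a separation by (c), and $(A'\setminus C_i,B'\setminus C_i,S')$ is one as well. By (e), we can add $t$ to a side of the former. By (b), the result extends to support $W'$. Together with $p$ and $q$, this is a shortest bridge that violates Claim 1. Hence $|S'\cap C_i|\ge2$. Since $C_i$ is disjoint from $\an(\emptyset)$, it is a feedback component.

Now follow $p$ from $t$ to the first edge that leaves $C_i$. This edge has an arrowhead at its endpoint in $C_i$, which is a collider. If its other endpoint is interior to $p$, the edge is bidirected. Otherwise that endpoint is in $K$. The edge cannot be directed from $K$ to $C_i$, because $W$ is ancestral and disjoint from $K$. So it is again bidirected, and $C_i$ is confounded.\hfill\qed

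\medskip
Claim 2 gives $2m\le|S'|\le k$. Let $T=\{c,r_1,\dots,r_m\}$. By~\eqref{eq:gen} and (a), $\kappa(a,b;T)\le|S'|\le k$. The graph $M(\an(W'\cup\{v\}))$ contains $M(W')$. It also contains a path from $a$ to $b$ whose interior lies in $K$: the walks $p$ and $q$ give edges from $a$ and $b$ to $K$, and $K$ is connected by its directed edges. A set that disconnects $a$ from $b$ in this graph must therefore contain a node of $K$, in addition to at least $\kappa(a,b;T)$ nodes of $W'$. So $\kappa(a,b;T\cup\{v\})\ge\kappa(a,b;T)+1$. Since $\kappa(a,b;T)\le k$, the two values still differ after truncation at $k+1$.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
($\Rightarrow$) This is Lemma~\ref{lem:inv}.

\medskip\noindent($\Leftarrow$) Assume that the profiles agree on admissible probe sets. Call a subset of $V$ \emph{closed} if it is ancestral in both graphs, and let $\cl(X)$ be the smallest closed set containing $X$. As before, (a)--(f) refer to Lemma~\ref{lem:tools}.

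\begin{lemma}\label{lem:common}
Under this assumption, a separation of either graph with degree at most $k$ and support $X$ extends to a separation of the same graph with support $\cl(X)$.
\end{lemma}
\begin{proof}
Call this graph $G$ and the other one $G'$. Add nodes to the sides until the separation is saturated in $G$. Its support $W$ is then nonempty and, by (b), ancestral in $G$. Suppose $W$ is not ancestral in $G'$. Then there are $c\in W$ and $v\in\an_{G'}(\{c\})\setminus W$. Apply Lemma~\ref{lem:witness} in $G$, choosing each $r_i$ in $R\cap C_i$. We get $a,b$ and $T\ni c$ such that $T$ and $T\cup\{v\}$ are admissible and
\[
\kappa^k_G(a,b;T)<\kappa^k_G(a,b;T\cup\{v\}).
\]
In $G'$ these two entries are equal, since they come from the same ancestral set. This contradicts the assumption. So $W$ is closed, and we can restrict to $\cl(X)$ by (c).
\end{proof}

Suppose now that $G_1\not\sim_k G_2$. Call a triple a \emph{disagreement} if it is a separation of exactly one of the graphs. Let $s\le k$ be the least degree of a disagreement. An extension of a non-separation is a non-separation. So by Lemma~\ref{lem:common}, some disagreement of degree $s$ has closed support. Among these, choose $\pi=(A,B,S)$ with the smallest support $W$. Name the graphs $G,G'$ so that $\pi$ holds in $G$ and fails in $G'$.

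Choose $a\in A$ and $b\in B$ that are not d-separated by $S$ in $G'$. By (c), the restriction of $\pi$ to $\cl(\{a,b\}\cup S)$ is still a disagreement. Hence
\begin{equation}\label{eq:W}
W=\cl(\{a,b\}\cup S).
\end{equation}
We use two further consequences of minimality.
\begin{enumerate}
\item[(M1)] If $X\subsetneq W$ is closed, then $\pi|_X$ is a separation of both graphs.
\item[(M2)] $G$ has no separation with $a,b$ on opposite sides whose conditioning set is a proper subset of $S$ and whose support has closure $W$.
\end{enumerate}
For (M1), the triple $\pi|_X$ holds in $G$ by (c), and it is not a disagreement by the choice of $\pi$. For (M2), such a separation would extend to support $W$ by Lemma~\ref{lem:common}. Its degree is less than $s$, so it would hold in $G'$. Then (d) would give $\ci{a}{b}{S}$ in $G'$.

Let $\preceq$ be the transitive closure of the union of the two ancestor relations on $V$. A \emph{block} is an equivalence class of this preorder. A set is closed exactly when it contains $\cl(\emptyset)$ and is downward closed under $\preceq$. A block outside $\cl(\emptyset)$ contains no ancestor of a selection variable in either graph. It is a union of components of $G$, and also a union of components of $G'$.

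Let $D_1,\dots,D_m$ be the maximal blocks of $W\setminus\cl(\{a,b\})$, where possibly $m=0$. Each set $W\setminus D_i$ is closed and contains $a$ and $b$. Moreover,
\begin{equation}\label{eq:tops}
W=\cl(\{a,b,d_1,\dots,d_m\})\qquad\text{for any choice of }d_i\in D_i.
\end{equation}
Fix $D=D_i$. Let $C\subseteq D$ be a component of $G$ with no $G$-ancestor in $D\setminus C$. Let $C'\subseteq D$ be a component of $G'$ with no $G'$-ancestor in $D\setminus C'$. Then $(W\setminus D)\cup C$ is ancestral in $G$, and $(W\setminus D)\cup C'$ is ancestral in $G'$.

\medskip\noindent\textbf{Claim 1:} \emph{$S\cap D\subseteq C$ and $|S\cap D|\ge2$. In particular, $C$ is a feedback component of $G$.}

\noindent\emph{Proof of Claim 1:} By (c), the restriction of $\pi$ to $(W\setminus D)\cup C$ is a separation of $G$. Its support has closure $W$, so (M2) gives $S\cap D\subseteq C$. By~\eqref{eq:W}, the set $S\cap D$ is nonempty. Suppose it equals $\{t\}$. Then $(A\setminus D,B\setminus D,S\setminus\{t\})$ and $(A\setminus D,B\setminus D,S)$ are separations of $G$. By (e), we can add $t$ to a side of the former. The new support has closure $W$, which contradicts (M2).\hfill\qed

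\medskip\noindent\textbf{Claim 2:} \emph{Either $\cl(D)=W$ or $D$ meets $R$.}

\noindent\emph{Proof of Claim 2:} Suppose that $E=\cl(D)$ is a proper subset of $W$ and that $D\cap R=\emptyset$. Then $D$ contains no confounded feedback component of either graph. By (M1), both $\pi|_E$ and $\pi|_{W\setminus D}$ are separations of both graphs.

We first show that $S\cap D\subseteq C'$. The set $Y=(E\setminus D)\cup C'$ is ancestral in $G'$ and has closure $E$. By (c) applied to $\pi|_E$, the triple $\pi|_Y$ is a separation of $G'$. By Lemma~\ref{lem:common}, it extends to a separation $\rho$ of $G'$ with support $E$ and conditioning set $S\cap Y$. Suppose $S\cap D\not\subseteq C'$. Then $\rho$ has degree less than $s$, so it also holds in $G$.

Let $\tau$ be the triple with support $(W\setminus D)\cup C$ that agrees with $\pi$ on $W\setminus D$ and with $\rho$ on $C$. We have $\an_G(C)\subseteq(E\setminus D)\cup C$, and $\pi$ agrees with $\rho$ on $E\setminus D$. Therefore
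\[
\tau|_{W\setminus D}=\pi|_{W\setminus D},\qquad \tau|_{\an_G(C)}=\rho|_{\an_G(C)}.
\]
Both are separations of $G$, and $C$ is an unconfounded feedback component of $G$. By (f), $\tau$ is a separation of $G$. Its conditioning set is $(S\setminus D)\cup(S\cap C\cap C')$, a proper subset of $S$. This contradicts (M2).

So $S\cap D\subseteq C'$. By Claim 1, $C'$ has at least two nodes. It is thus a feedback component of $G'$, and it is unconfounded. The restrictions of $\pi$ to $W\setminus D$ and to $\an_{G'}(C')\subseteq E$ are separations of $G'$. By (f), so is the restriction of $\pi$ to $(W\setminus D)\cup C'$. This set contains $a$, $b$ and all of $S$. Hence $\ci{a}{b}{S}$ holds in $G'$, contrary to the choice of $a,b$.\hfill\qed

\medskip
It follows that $W=\cl(T)$ for an admissible $T$. Indeed, if $\cl(D_i)=W$ for some $i$, let $T$ consist of one node of $D_i$. Otherwise Claim 2 lets us choose every $d_i$ in $R\cap D_i$, and by~\eqref{eq:tops} we can take $T=\{a,b,d_1,\dots,d_m\}$. This set is admissible because Claim 1 gives $2m\le s\le k$.

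Since $\pi$ fails in $G'$, part (a) gives $x\in A$ and $y\in B$ that are adjacent in $M_{G'}(W)$. Lemma~\ref{lem:inv}, applied to $\pi$, gives $\kappa_G(x,y;T)\le k$. The profiles agree at $T$, so $\kappa_{G'}(x,y;T)\le k$. By Lemma~\ref{lem:inv} again, $G'$ has a separation of degree at most $k$ with $x,y$ on opposite sides and support $\an_{G'}(\{x,y\}\cup T)$. This support has closure $W$. By Lemma~\ref{lem:common}, the separation extends to support $W$. By (a), $x$ and $y$ are then non-adjacent in $M_{G'}(W)$, a contradiction.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\textbf{Part 1.} Take the graphs of Example~\ref{ex:three}, which are not $k$-Markov equivalent. By the description of their moral graphs, $\kappa^k=k+1$ for every pair other than the pairs $a_i,b$. Also, $\kappa(a_i,b;T)$ is the number of nodes of $F_1\cup F_2\cup F_3$ in $\an(T)$. For $|T|\le1$, this number is $2$ if $T$ meets $F_1\cup F_2$, is $4$ if $T$ meets $F_3$, and is $0$ otherwise, in both graphs.

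\medskip
Parts 2 and 3 share one construction. It uses directed cycles as switches that conditioning turns on, an idea that appears in a hardness proof of Mogensen and Hansen for a different separation criterion~\cite{mh}.

Let $\Gamma$ be an undirected graph whose vertices are partitioned into classes $U_1,\dots,U_h$. The graph $G_1$ has nodes $a,b$ and two nodes $x_u,y_u$ for each vertex $u$ of $\Gamma$. Its edges are:
\begin{itemize}
\item $x_u\rightleftarrows y_u\leftarrow b$ for all $u$, and $a\to x_u$ for $u\in U_1$;
\item $x_u\leftrightarrow x_w$ for $u\in U_i$, $w\in U_{i+1}$ and $1\le i<h$;
\item $x_u\leftrightarrow y_w$ for all ordered pairs of distinct vertices $u,w$ that are non-adjacent in $\Gamma$.
\end{itemize}
Obtain $G_2$ by adding $b\to x_u$ for all $u\in U_h$. The two graphs have the same ancestor relation. For an ancestral set $W$, let $U(W)=\{u:x_u\in W\}=\{u:y_u\in W\}$.

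\begin{lemma}\label{lem:gadget}
The graphs $M_{G_1}(W)$ and $M_{G_2}(W)$ can differ only in the edge between $a$ and $b$. They differ if and only if $U(W)$ is a clique of $\Gamma$ that meets every class.
\end{lemma}
\begin{proof}
There is no arrowhead at $b$, so a collider walk that uses an added edge has $b$ as an endpoint. In $M_{G_1}(W)$, the node $b$ is already adjacent to every $x_u$ and $y_u$ in $W$. This proves the first statement.

Suppose $U(W)$ is a clique. Then no bidirected edge inside $W$ touches a $y$-node. A collider walk from $a$ to $b$ inside $W$ thus has only $x$-nodes in its interior. It enters through $U_1$, moves between consecutive classes, and ends with an added edge. There is no such walk in $G_1$. There is one in $G_2$ exactly when $U(W)$ meets every class.

Suppose instead that $U(W)$ contains distinct non-adjacent vertices $u,w$, and that $G_2$ has a collider walk from $a$ to $b$ inside $W$. We show that $G_1$ has one too. If the walk visits a $y$-node, stop at the first one and finish with the edge from $b$. Otherwise $U(W)$ meets every class, as above. Choose $u_j\in U(W)\cap U_j$ for each $j$, with $u_i=u$ for the class $U_i$ containing $u$. Then $a\to x_{u_1}\leftrightarrow\dots\leftrightarrow x_{u_i}\leftrightarrow y_w\leftarrow b$ is the required walk.
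\end{proof}

If $\Gamma$ has no clique that meets every class, all moral graphs agree. By Lemma~\ref{lem:moral}, the graphs then have the same separations. If there is such a clique, choose one, $Q$, with $|Q|=h$, and let $S=\{x_u,y_u:u\in Q\}$. The set $S\cup\{a,b\}$ is ancestral. By Lemmas~\ref{lem:gadget} and~\ref{lem:tools}(a), $\ci{a}{b}{S}$ holds in $G_1$ and fails in $G_2$. Hence for every $k\ge2h$,
\begin{equation}\label{eq:clique}
G_1\not\sim_k G_2\iff\Gamma\text{ has a clique that meets every class.}
\end{equation}

\noindent\textbf{Part 2.} Let $\Gamma$ be the complete graph on $h$ vertices, with singleton classes. By~\eqref{eq:clique}, $G_1\not\sim_k G_2$. The moral graphs differ only for $W=V$. In $M_{G_1}(V)$, every pair other than $a,b$ is adjacent: the $x$-nodes form a district whose parents are $a$ and the $y$-nodes, and $b$ is adjacent to all $x$-nodes and $y$-nodes. So a profile entry can differ only for the pair $a,b$, and only if $\an(\{a,b\}\cup T)=V$. This requires $T$ to meet each of the $h$ components $\{x_u,y_u\}$.

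\medskip\noindent\textbf{Part 3.} The right-hand side of~\eqref{eq:clique} is the Multicolored Clique problem. Under the Exponential Time Hypothesis, it has no $f(h)N^{o(h)}$ time algorithm on $N$-vertex graphs for any computable $f$~\cite[Chapter 14]{cygan}. Our construction takes polynomial time and has $n=2N+2$ nodes. Taking $k=2h$ proves the claim.\hfill\qed

\end{document}
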